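\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\med}{median}

\begin{document}

\title{A median formula for balanced uplift boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uplift models estimate the effect of an action by comparing a treatment
group with a control group. Balanced uplift boosting, introduced by
So{\l}tys and Jaroszewicz, builds an ensemble of such models while keeping
the total weights of the two groups equal. Their main theorem identifies
the weight update which minimizes a bound on the training error. Its proof
uses an auxiliary lemma, two minimizations by calculus and six cases. We
give a proof of a few lines with no lemma, no derivatives and no cases. It
rests on the observation that the optimal update multiplies the weight of
each group by twice the median of three numbers: the treatment error, the
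control error and $\frac12$. The argument also gives uniqueness and
corrects the original statement when the two errors are equal.
\end{abstract}

\section{Introduction}

A drug or a marketing offer should go to those individuals whose outcome
it will improve. {\em Uplift modeling} tries to find them using two
samples, one which received the action and one which did not. Boosting
such models raises a difficulty absent from classification: repeated
reweighting may leave one of the samples with almost no weight, and the
base learner then has nothing to compare the other with.

So{\l}tys and Jaroszewicz~\cite{SJ} prevent this by requiring both samples
to have the same total weight at all times. Their main
result~\cite[Theorem~2]{SJ} gives the best weight update under this
constraint, as a formula with three branches. This paper shows that the
three branches are a single expression involving a median, and that the
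expression can be verified directly. Two facts suffice: the median of
three numbers lies between any two of them, and
\begin{equation}\label{eq:amgm}
u+v\geq 2\sqrt{uv}\quad\mbox{for }u,v>0,
\quad\mbox{with equality only if }u=v.
\end{equation}

The rest of this section fixes the notation and discusses earlier work.
Section~\ref{sec:setting} derives the optimization problem and
Section~\ref{sec:main} states its solution, Theorem~\ref{thm:main}. The
proof, in Appendix~B, needs only~(\ref{eq:amgm}) and the definitions at
the start of Section~\ref{sec:main}. For completeness, the other theorem
of~\cite{SJ} is proved in Appendix~A. Both theorems keep their original
numbers.

\subsection{Notation and assumptions}

We follow the notation of~\cite{SJ}. The letter $G$ stands for either of
the groups $T$ (treatment) and $C$ (control). Group $G$ has $N^G$ records
$(x_i^G,y_i^G)$, where $y_i^G\in\{0,1\}$ and $1$ means success.
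Probabilities and expectations within it are written $P^G$ and $E^G$. A
model $h$ returns $h(x)=1$ if it recommends the action for $x$, and
$h(x)=0$ if it does not.

As in~\cite{SJ}, the error of every base model on each group is assumed to
lie in the open interval $(0,1)$. The word `between' always includes the
endpoints, which may come in either order.

\subsection{Related work}

The algorithm, its error bound and both theorems are due to~\cite{SJ};
what is new here is the median formulation and its proof. The only earlier
proof of the main theorem known to us is the one
in~\cite[Appendix~B]{SJ}. There, a lemma determines which of two rescaling
factors is smaller, the two resulting branches of the objective are
differentiated, and the stationary points are compared with the domains of
the branches for six orderings of the errors.

The notion of error used below comes from the class variable
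transformation of~\cite{JJ}. Among later papers, \cite{Gao} adapts
gradient boosting to uplift modeling, and~\cite{AA} balances the weights
of groups in AdaBoost by a Kullback--Leibler projection, with fairness as
the goal. These lead to different optimization problems.

Our argument is guided by a classical idea of decision theory: to solve a
minimax problem, guess the least favorable distribution and respond
optimally to it. See~\cite{GD} for a general treatment. In our problem the
median is the least favorable error rate. No minimax theorem is used.

\subsection{The AdaBoost step in the classification case}

Suppose a classifier has weighted error $\epsilon$, and the records it
gets right have their weights multiplied by $\beta$. The total weight is
then multiplied by $Z=\epsilon+(1-\epsilon)\beta$, and the training error
bound of AdaBoost~\cite{FS} by $Z/\sqrt\beta$. It is a well known
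consequence of~(\ref{eq:amgm}) that the best choice is
\begin{equation}\label{eq:ada}
\beta=\frac{\epsilon}{1-\epsilon},\qquad Z=2\epsilon,\qquad
\frac{Z}{\sqrt\beta}=2\sqrt{\epsilon(1-\epsilon)}.
\end{equation}
Analyzing boosting through such normalizing factors is
standard~\cite{FS,SS}. We will see that all three formulas survive in the
balanced uplift case, with a median in place of $\epsilon$.

\section{Boosting with treatment and control groups}\label{sec:setting}

This section recalls the setting of~\cite{SJ} and explains where the
function to be minimized comes from.

\subsection{The algorithm and its errors}

A model is called {\em correct} on a treatment record if $h(x)=y$, and on
a control record if $h(x)=1-y$. Each record of group $G$ starts with
weight $1/N^G$. In iteration $m=1,\ldots,M$ a base model $h_m$ is built,
and $\epsilon_m^G$ denotes the fraction of the weight of group $G$ on
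which it is incorrect. The weights of the remaining records of that group
are multiplied by a factor $\beta_m^G>0$. With
$\beta_m=\min\{\beta_m^T,\beta_m^C\}$, the final ensemble $h_f$ recommends
the action exactly when
\begin{equation}\label{eq:vote}
\sum_{m=1}^M\left(h_m(x)-\tfrac12\right)\log\frac{1}{\beta_m}\geq 0.
\end{equation}
The algorithm of~\cite{SJ} also normalizes the weights and sometimes
restarts from random ones. As in the analysis given there, we leave these
steps out.

\subsection{Balance}

Iteration $m$ multiplies the total weight of group $G$ by
$\epsilon_m^G+(1-\epsilon_m^G)\beta_m^G$. Both totals start at $1$, so
they stay equal precisely when, for every $m$,
\[
\epsilon_m^T+(1-\epsilon_m^T)\beta_m^T
=\epsilon_m^C+(1-\epsilon_m^C)\beta_m^C.
\]
This is the {\em balance condition}. We assume it from now on and write
$Z_m$ for the common value of the two sides. The {\em combined error} of a
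model is then the mean of its treatment and control errors.

\subsection{Forgetting}

An update {\em forgets} $h_m$ if the combined error of $h_m$ under the new
weights is $\frac12$. The new error on group $G$ is $\epsilon_m^G/Z_m$, so
forgetting means
\begin{equation}\label{eq:forget}
Z_m=\epsilon_m^T+\epsilon_m^C.
\end{equation}
The next result, proved in Appendix~A, says that a combined error of
$\frac12$ corresponds to a net gain of zero.

\begin{theorem}[So{\l}tys and Jaroszewicz]\label{thm:forget}
Assume balance and random assignment to the groups. A model $h$ has
combined error $\epsilon=\frac12$ if and only if
\begin{multline}\label{eq:gain}
P(h=1)\left[P^T(y=1|h=1)-P^C(y=1|h=1)\right]\\
+P(h=0)\left[P^C(y=1|h=0)-P^T(y=1|h=0)\right]=0.
\end{multline}
\end{theorem}

\subsection{Training error bound}

The argument here is that of~\cite{FS}, applied within one group. Take a
record of group $G$ on which $h_f$ is incorrect. Let $c_m=1$ if $h_m$ is
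correct on it and $c_m=0$ otherwise. By~(\ref{eq:vote}) we have
$\sum_m(c_m-\frac12)\log(1/\beta_m)\leq0$, so the weight of the record has
been multiplied in total by
\[
\prod_m(\beta_m^G)^{c_m}\geq\prod_m\beta_m^{c_m}\geq\prod_m\sqrt{\beta_m}.
\]
The final weight of the whole group is $\prod_m Z_m$. The fraction
$\epsilon_f^G$ of such records therefore satisfies
\begin{equation}\label{eq:bound}
\epsilon_f^G\leq\prod_{m=1}^M\frac{Z_m}{\sqrt{\beta_m}}.
\end{equation}
Averaging over the two groups gives the bound of~\cite{SJ} on the combined
error of a balanced ensemble.

\section{Balanced uplift boosting}\label{sec:main}

Balanced uplift boosting minimizes the factors of~(\ref{eq:bound}) one at
a time, so we fix an iteration and drop the index $m$.

\subsection{The optimal update}

Let $\epsilon^T,\epsilon^C\in(0,1)$. Call a pair $(\beta^T,\beta^C)$
{\em admissible} if both entries are positive and, for some number $Z$,
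\begin{equation}\label{eq:balance}
\epsilon^G+(1-\epsilon^G)\beta^G=Z\qquad\mbox{for }G=T,C.
\end{equation}
The task is to minimize, over admissible pairs,
\[
f=\frac{Z}{\sqrt\beta},\qquad\mbox{where }\beta=\min\{\beta^T,\beta^C\}.
\]
In~\cite{SJ} the constraint is solved as $\beta^T=a\beta^C+b$, with
$a=\frac{1-\epsilon^C}{1-\epsilon^T}$ and
$b=\frac{\epsilon^C-\epsilon^T}{1-\epsilon^T}$, and the same function is
written
\[
f(\beta^C)=\frac{1-(1-\epsilon^C)(1-\beta^C)}
{\sqrt{\min\{\beta^C,a\beta^C+b\}}}.
\]
Admissible pairs correspond exactly to those $\beta^C\in(0,+\infty)$ for
which this expression is defined. We keep the symmetric form.

\begin{theorem}\label{thm:main}
Let $\epsilon^T,\epsilon^C\in(0,1)$ and
$\mu=\med(\epsilon^T,\epsilon^C,\frac12)$. Exactly one admissible pair
minimizes $f$, namely
\begin{equation}\label{eq:opt}
\beta^G=\frac{2\mu-\epsilon^G}{1-\epsilon^G},\qquad G=T,C.
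\end{equation}
For this pair
\[
\beta=\frac{\mu}{1-\mu},\qquad Z=2\mu,\qquad f=2\sqrt{\mu(1-\mu)}.
\]
\end{theorem}

Appendix~B contains the proof. A comparison with~(\ref{eq:ada}) shows what
the theorem means. Of all error rates between $\epsilon^T$ and
$\epsilon^C$, the one closest to random guessing is $\mu$. The new member
receives the vote, and achieves the decrease of the bound, that it would
in AdaBoost if its error were $\mu$.

\subsection{Relation to the original statement}

Substituting the three possible values of $\mu$ gives
Table~\ref{tab:branches}. Its rows are the three branches
of~\cite[Theorem~2]{SJ}.

\begin{table}[ht]
\caption{Theorem~\ref{thm:main} written out for each value of the median.}
\label{tab:branches}
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
position of the errors & $\mu$ & optimal $\beta^C$ & minimum of $f$\\
\hline\hline
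$\epsilon^C\leq\epsilon^T<\frac12$ or $\frac12<\epsilon^T\leq\epsilon^C$
 & $\epsilon^T$ & $\frac{2\epsilon^T-\epsilon^C}{1-\epsilon^C}$
 & $2\sqrt{\epsilon^T(1-\epsilon^T)}$\\\hline
$\epsilon^T\leq\epsilon^C<\frac12$ or $\frac12<\epsilon^C\leq\epsilon^T$
 & $\epsilon^C$ & $\frac{\epsilon^C}{1-\epsilon^C}$
 & $2\sqrt{\epsilon^C(1-\epsilon^C)}$\\\hline
otherwise & $\frac12$ & $1$ & $1$\\\hline
\end{tabular}
\end{center}
\end{table}

There is one difference. In~\cite{SJ} all inequalities in the first two
rows are strict, which puts the tie $\epsilon^T=\epsilon^C\neq\frac12$ in
the last row. Read literally, this is incorrect: for
$\epsilon^T=\epsilon^C=\frac15$ we have $f(\frac14)=\frac45<1$. It is only
a slip in the statement, since the first case of the original proof allows
ties below $\frac12$ and obtains the value given here.

\subsection{Two consequences}

By~(\ref{eq:forget}), the optimal update forgets the last member exactly
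when $2\mu=\epsilon^T+\epsilon^C$, that is, when $\epsilon^T=\epsilon^C$
or $\epsilon^T+\epsilon^C=1$. It was observed in~\cite{SJ} that balance,
forgetting and optimality of the bound are in general incompatible; these
two situations are the only exceptions.

The theorem also extends to any finite number of groups kept at equal
weight, with~(\ref{eq:balance}) imposed for every $G$ and
$\beta=\min_G\beta^G$. Take $\mu$ to be the median of the smallest error,
the largest error and $\frac12$. It lies between two of the errors, and
between each error and $\frac12$. The proof uses nothing else about it.

\section{Conclusions}

The optimal step of balanced uplift boosting is the AdaBoost step for the
error rate $\med(\epsilon^T,\epsilon^C,\frac12)$. The lemma and the cases
in the original proof all serve to track which of $\beta^T$ and $\beta^C$
is smaller. The present proof never needs to know. Its lower bound uses
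only that $\beta$ is at most both factors, and its upper bound checks both
factors with the same identity.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Balance gives $2\epsilon=P^T(h\neq y)+1-P^C(h\neq y)$, and random
assignment gives $E^Th=E^Ch=P(h=1)$. The indicator of $h\neq y$ equals
$h-(2h-1)y$, so
\[
1-2\epsilon=E^T[(2h-1)y]-E^C[(2h-1)y].
\]
Conditioning on $h$ turns the right hand side into the left hand side
of~(\ref{eq:gain}), where a term conditioned on an event of probability
zero is read as zero.
\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any admissible pair. Since $\beta\leq\beta^G$,
Equation~\ref{eq:balance} shows that the affine function
$t\mapsto t+(1-t)\beta$ is at most $Z$ at $t=\epsilon^T$ and at
$t=\epsilon^C$. It is thus at most $Z$ at $\mu$, which lies between them.
By~(\ref{eq:amgm}),
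\[
Z\;\geq\;\mu+(1-\mu)\beta\;\geq\;2\sqrt{\mu(1-\mu)}\,\sqrt\beta,
\]
so $f\geq2\sqrt{\mu(1-\mu)}$. Equality forces $(1-\mu)\beta=\mu$ and
$Z=2\mu$, and by~(\ref{eq:balance}) the pair must then be~(\ref{eq:opt}).

Conversely, the pair~(\ref{eq:opt}) satisfies~(\ref{eq:balance}) with
$Z=2\mu$, and for each $G$
\[
\frac{2\mu-\epsilon^G}{1-\epsilon^G}-\frac{\mu}{1-\mu}
=\frac{2\,(\mu-\epsilon^G)\,(\frac12-\mu)}{(1-\epsilon^G)(1-\mu)}\geq0,
\]
because $\mu$ lies between $\epsilon^G$ and $\frac12$. Hence
$\beta\geq\mu/(1-\mu)>0$, so the pair is admissible and
$f=2\mu/\sqrt\beta\leq2\sqrt{\mu(1-\mu)}$.
\end{proof}

\end{document}
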